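# THE COST OF THE $H_\infty$ NORM FOR SPARSE SYSTEMS: CONDITIONAL LOWER BOUNDS AND A SUBQUADRATIC ALGORITHM ON PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of bit operations needed to test the stability of a sparse linear system of order $n$ and to approximate its $H_\infty$ norm globally. We assume that the data are polynomially bounded and that the accuracy and the stability margin are inverse polynomial. For systems with a planar graph and $O(\sqrt n)$ inputs and outputs, we show that the optimal exponent lies between $c_4/2$ and $(\omega_M+1)/2<1.686$, where $c_4$ and $\omega_M$ are the exponents of 4-clique detection and matrix multiplication. Under the hypothesis $c_4\ge3$, it is therefore at least $3/2$, and equals $3/2$ if $\omega_M=2$. For general sparse systems, the $k$-cycle hypothesis implies that the exponent is at least $2$. The lower bounds hold for real continuous-time systems with one input and one output, even if the norm is wanted only within a fixed power of $n$. The upper bound comes from an algorithm that dissects the graph and the frequency axis together. Given a balanced separator tree of width $w$ for a system with $N$ states, inputs, and outputs in total, its cost is $Nw^{\theta-1}$ up to logarithmic factors. It is deterministic for $\theta=3$, and randomized but always correct for $\omega_M<\theta<3$.

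**Key words.** $H_\infty$ norm, stability radius, sparse systems, nested dissection, planar graphs, fine-grained complexity

**AMS subject classifications.** 93B40, 65F15, 65F50, 65Y20, 68Q17

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$, and $D\in\mathbb C^{m\times p}$ define either of the systems

$$\dot x=Ax+Bu,\quad y=Cx+Du,\tag{1.1}$$

$$x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\tag{1.2}$$

with transfer matrix $G(\lambda)=C(\lambda I-A)^{-1}B+D$. We call $A$ *stable* if its spectrum lies in the open left half-plane for (1.1), or the open unit disk for (1.2), and *unstable* otherwise. For stable $A$, the $H_\infty$ norm $\|G\|_\infty$ is the supremum of the 2-norm $\|G(\lambda)\|$ on the boundary of that region.

The standard global algorithms [10, 11] need order $n^3$ operations. Guglielmi, Gürbüzbalaban, and Overton [16] introduced a method for large sparse systems that uses only extreme eigenvalues of rank-one perturbations of $A$. It guarantees a lower bound on the norm, and they remark in [16, section 6.2] that global convergence seems hard to characterize. This leaves a basic question open. How much does sparsity help if the answer must be globally correct? In particular, can the norm cost about as much as a few sparse linear solves?

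We approach this question from both sides, for polynomially conditioned systems as defined in section 2. Planar graphs, which include two-dimensional triangular meshes, give the sharpest answer. There a linear solve takes $O(n^{3/2})$ arithmetic operations by nested dissection, or $O(n^{1.19})$ with fast matrix multiplication [3, 19]. For $m+p=O(\sqrt n)$, we test stability and compute the norm in $n^{2+o(1)}$ bit operations with classical matrix multiplication, or in $O(n^{1.686})$ expected bit operations with fast multiplication.

Conversely, a planar algorithm with exponent $a$ would detect a 4-clique in a graph with $q$ vertices in time $q^{2a+o(1)}$. Exponents below $4$ for that problem are known only through fast matrix multiplication, and exponents below $3$ are conjectured to be impossible. Under this conjecture, the norm is polynomially harder than a linear solve. Without planarity we obtain a conditional quadratic lower bound. Both lower bounds also apply to the basic step of [16], locating the rightmost eigenvalue of a rank-one perturbation of $A$, even when the spectrum of $A$ is known.

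Section 2 fixes the cost model, and section 3 proves the lower bounds. Section 4 develops the algorithm for Hermitian trigonometric matrix polynomials, and section 5 applies it to (1.1) and (1.2). Section 6 discusses open questions and related work.

## 2. Sparse systems and the cost model.

The graph of a square matrix joins $i\ne j$ when entry $(i,j)$ or $(j,i)$ is nonzero. The *system graph* has $N=n+m+p$ vertices, representing states, inputs, and outputs, with edges given by the nonzero entries of $A,B,C,D$.

**Definition 2.1.** A *separator tree of width $w$* is a rooted tree, with at most two children per node, together with a partition of the vertices into sets $S_\nu$ indexed by its nodes. We require that $|S_\nu|\le w$ and that the ends of each edge belong to nodes on a common path from the root. Let $\Omega_\nu$ be the union of the sets in the subtree at $\nu$, and $\Gamma_\nu$ the union of the sets at the proper ancestors of $\nu$. The tree is *balanced* if $|\Omega_\mu|\le\frac23|\Omega_\nu|$ whenever $\mu$ is a child of $\nu$.

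Suppose the tree is balanced and $w\le N$. Merge each maximal subtree with at most $w$ vertices into a leaf. There are then at most $N/w$ internal nodes at each depth, so the height $h$ and number of nodes $\tau$ satisfy

$$h=O(\log N),\qquad \tau=O((N/w)\log N).\tag{2.1}$$

Balanced trees are found in nearly linear time with $w=O(\sqrt N)$ for planar graphs [20], with $w=O(N^{2/3})$ for cubic grids, and with $w$ proportional to the bandwidth for band matrices.

We count bit operations and assume that the input entries can be read to the precision required.

**Definition 2.2.** An exponent $\theta\in(2,3]$ is *admissible* if the following take $q^\theta(b+\log q)^{O(1)}$ bit operations for matrices of order $q$ and norm at most $2^b$:

1. multiplication with error $2^{-b}$;
2. for Hermitian $H$, computing a real diagonal $\Sigma$ and a matrix $U$ within $2^{-b}$ of a unitary matrix such that $\|H-U\Sigma U^*\|\le2^{-b}$.

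*Remark 2.3.* Classical deterministic algorithms, such as Jacobi's method, make $\theta=3$ admissible. Every $\theta\in(\omega_M,3)$ is admissible by the randomized diagonalization algorithms of [6, 29]. Their output can be checked by multiplication, so only the running time is random. Costs for $\theta<3$ are expected costs. We use $\omega_M<2.3714$ [2] for numerical exponents.

**Definition 2.4.** A family of systems is *polynomially conditioned* if, for some fixed $c$, the norms of $A,B,C,D$ are at most $n^c$, and the matrices within distance $n^{-c}$ of $A$ are either all stable or all unstable. An algorithm *has exponent $a\ge1$* on a class of systems if it takes time $n^{a+o(1)}$ on each polynomially conditioned family in that class. In the lower bounds, the algorithm may be randomized with bounded error.

## 3. Lower bounds.

One evaluation of a scalar transfer function sends a single vector through a network. The $H_\infty$ norm examines all frequencies, and resonators can make different frequencies select different vectors and different subnetworks. We use this to encode the following problem.

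**Definition 3.1.** A *masked cycle instance* consists of $0/1$ matrices $W_1,\dots,W_k$ of order $q$ and diagonal $0/1$ matrices $\Delta_{t,j}$, for $1\le t\le T$ and $1\le j\le k$. Its *value* is the nonnegative integer

$$\mu=\max_{t,l}\,(Y_t)_{ll},\qquad Y_t=\Delta_{t,1}W_1\cdots\Delta_{t,k}W_k .$$

### 3.1. The reduction.

**Theorem 3.2.** *Fix $k$ and $c\ge1$. From a masked cycle instance one can construct, in time $n(\log n)^{O(1)}$, a real stable system (1.1) of order $n$, with $m=p=1$ and $D=0$, having the following properties.*

1. *$A$ is block triangular with diagonal blocks of order at most two, and has $O(1)$ nonzeros in each row and column. Each of $B$ and $C$ has one nonzero. These systems form a polynomially conditioned family.*
2. *$\bigl|\,\|G\|_\infty-\mu\,\bigr|\le n^{-c}$.*
3. *For some $\delta=n^{-O(1)}$, the matrices within $\delta$ of $A+2BC$ are all stable if $\mu=0$ and all unstable if $\mu>0$.*

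*There are two versions. In the planar version, $n=\Theta(q(q+T))$, the graphs of $A$ and $A+2BC$ are planar, and $A$ has bandwidth $O(q)$. In the sparse version, $n=O\bigl((qT+\sum_j\operatorname{nnz}W_j)\log 2q\bigr)$.*

*Proof.* Pad with zeros so that $q\ge2$ is a power of two. Let $\eta$ be a small power of two, chosen below. We connect components of two kinds, each driven by a signed sum $u$ of outputs of earlier components.

A *lag* is $\eta\dot x=-x+u$, with transfer function $\ell(s)=1/(1+\eta s)$. A *resonator* with frequency $\omega\ge1$ and width $\sigma\le1/2$ is

$$\dot x=-2\sigma x-\omega v+2\sigma u,\qquad \dot v=\omega x,$$

with output $x$. Its transfer function is $\rho_{\omega,\sigma}=1/(1+\phi)$, where $\phi(s)=(s^2+\omega^2)/(2\sigma s)$. If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$, then $\operatorname{Re}\phi\ge0$ and $|s+\mathbf i\omega|\ge|s|$. Therefore

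$$|\rho_{\omega,\sigma}(s)|\le\min\Bigl(1,\frac{2\sigma}{|s-\mathbf i\omega|}\Bigr).\tag{3.1}$$

If also $s=\mathbf i\omega+\sigma\zeta$ with $|\sigma\zeta|\le1/2$, then $\phi=\zeta(1-\sigma\zeta/(2s))$, so

$$|\rho_{\omega,\sigma}(s)-1|\le2|\zeta|,\qquad \Bigl|\rho_{\omega,\sigma}(s)-\frac1{1+\zeta}\Bigr|\le\sigma|\zeta|^2.\tag{3.2}$$

*Filters.* Take two chains of lags, $u_1\to\dots\to u_T$ and $y_1\to\dots\to y_T$. For selected $t$, connect $u_t$ to $y_t$ through a resonator. With the input applied to $u_1$ and output $y_T$, this planar ladder has transfer function $\ell^{T+1}$ times the sum of those of its resonators. Thus $q$ parallel ladders realize, up to the factor $\ell^{T+1}$, any of the diagonal matrices

$$\Delta_j(s)=\sum_t\rho_{t,\eta}(s)\Delta_{t,j},\qquad S(s)=\operatorname{diag}_l\Bigl(\sum_t\rho_{\omega_{t,l},\eta^3}(s)\Bigr),\qquad \omega_{t,l}=t+l\eta^2 .$$

*Multiplication by a $0/1$ matrix $W$.* We use layers of lags, each driven only by the preceding layer. The transfer matrix is then a power of $\ell$ times the product of the weight matrices.

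In the planar version, each layer has $2q$ lags, and the first holds $(x_1,\dots,x_q,y_1,\dots,y_q)$ with $y=0$. Three layers act on an adjacent pair as

$$(x_i,y_j)\mapsto(x_i+y_j,\ y_j)\mapsto(x_i+y_j,\ x_i)\mapsto(y_j+W_{ji}x_i,\ x_i).$$

Each step changes only one member of the pair, so no edges cross. Perform this exchange in round $q-i+j$, when $x_i$ and $y_j$ occupy positions $i+j-1$ and $i+j$. After $2q-1$ rounds, the first $q$ positions hold $Wx$.

In the sparse version, attach a complete binary tree with $q$ leaves to each input and each output. Join leaf $j$ of input $i$ to leaf $i$ of output $j$ when $W_{ji}=1$, and omit unused branches. This takes $O((q+\operatorname{nnz}W)\log q)$ lags.

*The system.* Distribute the scalar input to $q$ lines by a binary tree of lags. Connect the stages above in series, and sum the result by another binary tree, so that

$$G(s)=\ell(s)^{n_0}\,\mathbf 1^TS(s)\,\Delta_1(s)W_1\cdots\Delta_k(s)W_k\,S(s)\mathbf 1\tag{3.3}$$

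for some $n_0\le n$. The assertions about size, triangular form, and nonzeros follow from the construction. In the planar version, the stages can be drawn from left to right without crossings, in layers of $O(q)$ states. This gives planarity and bandwidth $O(q)$. The term $2BC$ adds one edge, which can be drawn around the outside.

Next we show that

$$\|(sI-A)^{-1}\|\le(n/\eta)^{O(1)}\qquad(\operatorname{Re}s\ge0).\tag{3.4}$$

Divide each bank of ladders into its input chains, resonators, and output chains. Then $A$ is block triangular with $O(k)$ diagonal blocks, so it suffices to bound their resolvents. A resonator has resolvent norm $O(1/\sigma)$. For layers of lags with weight matrices $L_j$, the resolvent has blocks $\eta\ell^{j-i+1}L_j\cdots L_{i+1}$. For chains, trees, and the sparse multiplier, these products have entries in $\{0,1\}$. For the planar multiplier, a product of whole rounds is, up to permutations, $\left[\begin{smallmatrix}I&0\\W'&I\end{smallmatrix}\right]$ with $W'$ a $0/1$ matrix. Partial rounds at the two ends contribute a bounded factor. This proves (3.4).

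*The norm.* Since the data are real, consider only $\operatorname{Re}s\ge0$, $\operatorname{Im}s\ge0$. All factors in (3.3) have polynomially bounded norm. Below, $c_0$ and the implied constants depend only on $k$.

If $s$ is at distance at least $\eta^2/2$ from every $\mathbf i\omega_{t,l}$, then (3.1) gives $\|S(s)\|\le4T\eta$. Hence $G(s)=O(\eta n^{c_0})$. Otherwise $s$ is within $\eta^2/2$ of exactly one $\mathbf i\omega_{t,l}$. Writing $\rho=\rho_{\omega_{t,l},\eta^3}$, we obtain from (3.1) and (3.2)

$$S(s)=\rho(s)e_le_l^T+O(T\eta),\qquad \Delta_j(s)=\Delta_{t,j}+O((q+T)\eta).$$

Also $\ell(s)^{n_0}=1+O(nT\eta)$, and so

$$G(s)=\rho(s)^2(Y_t)_{ll}+O(\eta n^{c_0}).\tag{3.5}$$

Here $|\rho|\le1$ and $\rho(\mathbf i\omega_{t,l})=1$. Choose $1/\eta$ comparable to a sufficiently large fixed power of $n$. This proves property 2, and (3.4) completes property 1.

*The closed loop.* By (3.4), there is $\delta=n^{-O(1)}$ such that every $A'$ within $\delta$ of $A$ is stable and has a transfer function $\widetilde G$ within $\eta$ of $G$ on $\operatorname{Re}s\ge0$. The eigenvalues of $A'+2BC$ in this half-plane are the zeros of $1-2\widetilde G$. If $\mu=0$, then $|\widetilde G|<1/2$ and there are none.

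Suppose instead that $(Y_t)_{ll}=\mu\ge1$. Put $s=\mathbf i\omega_{t,l}+\eta^3\zeta$ and $\zeta_0=\sqrt{2\mu}-1$. The disk $|\zeta-\zeta_0|\le1/4$ lies in $\operatorname{Re}\zeta>0$. On it, (3.2), (3.5), and $\mu\le q^k$ give, after increasing $c_0$ if necessary,

$$1-2\widetilde G(s)=1-\frac{2\mu}{(1+\zeta)^2}+O(\eta n^{c_0}).$$

The explicit function on the right vanishes at $\zeta_0$ and has modulus at least $1/(8\sqrt\mu)$ on the boundary of the disk. By Rouché's theorem, $A'+2BC$ is unstable. ∎

*Remark 3.3.* The exchange of two wires by three additions is the linear version of a standard planar crossover [21].

### 3.2. Consequences.

**Corollary 3.4.** *Fix $c\ge1$. Consider an algorithm for real continuous-time systems with $m=p=1$ and $O(1)$ nonzeros in each row and column of $A$. Suppose that it decides stability, or that for stable systems it distinguishes $\|G\|_\infty\ge1/2$ from $\|G\|_\infty\le n^{-c}$.*

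1. *If it has exponent $a$ on planar systems, then a 4-clique in a graph with $V$ vertices can be detected in time $V^{2a+o(1)}$.*
2. *If it has exponent $a$ without the planarity restriction, then, for every fixed $k$, a directed $k$-cycle in a graph with $e$ edges can be detected in randomized time $e^{a+o(1)}$.*
3. *If $a<11/8$ in part 1, or $a<3/2$ in part 2, then Max-3-SAT with $V$ variables can be solved in time $O((2-\epsilon)^V)$ for some $\epsilon>0$.*
4. *Fix $0<\xi\le1/2$ and $0<\epsilon<1$. If it takes time $n^{1+o(1)}w^{2-\epsilon}$ on polynomially conditioned families of bandwidth at most $w=\Theta(n^\xi)$, then a 4-clique can be detected in time $V^{4-\epsilon\xi/(1-\xi)+o(1)}$.*

*None of these reductions uses fast matrix multiplication.*

*Proof.* By Theorem 3.2, either kind of algorithm decides whether $\mu>0$. Repetition makes any error probability negligible.

For part 1, take $k=3$ and $q=T=V$. Let each $W_j$ be the adjacency matrix, and let $\Delta_{t,j}$ select the neighbors of $t$. Then $\mu>0$ exactly when some neighborhood contains a triangle, and $n=\Theta(V^2)$.

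For part 4, split the vertices into groups of size $q\approx V^{\xi/(1-\xi)}$. Apply the same construction, with $T=V$, to the adjacency submatrices of each triple of groups. There are $O((V/q)^3)$ instances, each with $n=\Theta(qV)$ and bandwidth $O(q)$.

For part 2, delete isolated vertices and use color coding [4]. Color the vertices randomly by $\mathbb Z_k$, let $W_j$ record the edges from color $j$ to color $j+1$, and take $T=1$ with identity masks. A positive value yields a $k$-cycle, and a given $k$-cycle makes the value positive with probability at least $k^{-k}$.

Part 3 adapts the reduction from Max-3-SAT to cycle detection in [18]. Split the variables into eleven nearly equal groups. Assignments to four of them index $t$. Arrange the other seven cyclically, and index the rows of $W_j$ by assignments to groups $j,\dots,j+3$. Its columns are indexed as the rows of $W_{j+1}$. Any two of the seven groups lie among four consecutive ones, and any three lie among five consecutive ones. Each clause can therefore be allocated to a mask position or a matrix $W_j$ whose indices determine its truth value.

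Enumerate the polynomially many ways to prescribe the number of satisfied clauses in these fourteen classes. Set an entry to one when its indices are consistent and give the prescribed number. Then $\mu>0$ exactly when some assignment attains all fourteen numbers. Since $q,T=O(2^{4V/11})$, the planar system has order $O(2^{8V/11})$.

For the sparse case, use $T=1$ and $k=3j_0+1$ cyclic groups, with rows indexed by $2j_0$ consecutive groups. Any three groups lie among $2j_0+1$ consecutive ones. The order is $2^{V(2j_0+1)/(3j_0+1)}V^{O(1)}$, and we take $j_0$ large. ∎

*Remark 3.5.* The *4-clique hypothesis*, in the form used here, is $c_4\ge3$; see [13] for its use as a hardness assumption. The algorithm of [14] has exponent at least $3$ even if $\omega_M=2$. The *$k$-cycle hypothesis* [5] asserts that no $a<2$ works for all $k$ in part 2. Both are unproved, while Corollary 3.4 is unconditional. Since $c$ is arbitrary, the corollary covers approximation of the norm within any fixed power of $n$.

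## 4. Dissection in space and frequency.

In this section $K(z)=K_1^*z^{-1}+K_0+K_1z$ has order $n$, is Hermitian on the unit circle, and satisfies $\|K(z)\|\le1$ there. Its coefficients share a separator tree of width $w$, height $h$, and $\tau$ nodes.

Let $Z$ be the set of $Q$th roots of unity, where $Q$ is a power of two. An *arc* is a set of consecutive points obtained from $Z$ by repeated halving. We will test whether $K$ is positive definite throughout $Z$ at a cost polynomial in $\log Q$. The idea is to represent a subdomain with $k$ variables by roughly $k/w$ small models, one per arc, each of order roughly $w$.

### 4.1. Numerical rank on arcs.

Write $\operatorname{rank}_\varepsilon$ for the number of singular values exceeding $\varepsilon$. For a matrix function $X$ and an arc $J$, let $X_J$ be the block row $[X(z)]_{z\in J}$. The next lemma controls the number of arcs, and it requires no information about poles or eigenvectors.

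**Lemma 4.1.** *Let $H$ and $R$ be trigonometric matrix polynomials of degree at most one, of sizes $k\times k$ and $k\times r$. Suppose $H$ is invertible on $Z$ and $X=H^{-1}R$ satisfies $\|X(z)\|\le M$ there. Let $\Lambda\ge1$ be an integer with $2^\Lambda\ge Q^2M/\varepsilon$. Among the arcs of any one length, at most $k/r$ satisfy $\operatorname{rank}_\varepsilon X_J>32r\Lambda$.*

*Proof.* Work in the space of functions from $Z$ to row vectors of length $r$, with the usual inner product. Let $\mathcal M_j$ consist of the functions $yX$, where $y$ is a polynomial row vector of degree at most $j$. For $j\ge1$, the polynomials $y=zvH$ with $\deg v\le j-2$ form a subspace of codimension $2k$. For them, $yX=zvR$ is a polynomial of degree at most $j$. Hence

$$\dim\mathcal M_j\le2k+r(j+1).$$

At $j_0=\lceil k/r\rceil$ this is at most $4rj_0$. So some $j<j_0$ has $\dim\mathcal M_{j+1}-\dim\mathcal M_j\le4r$.

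Let $\Pi$ be the orthogonal projector onto this $\mathcal M_j$; its rank is at most $4(k+r)$. Let $\mathcal Z$ denote multiplication by $z$. Since $\mathcal Z\mathcal M_j\subset\mathcal M_{j+1}$, the operator $(I-\Pi)\mathcal Z\Pi$ has rank at most $4r$. The two off-diagonal blocks of a finite unitary matrix with square diagonal blocks have equal rank. Thus $\Phi=\mathcal Z\Pi-\Pi\mathcal Z$ has rank at most $8r$ and norm at most $2$. The $r\times r$ blocks of these operators satisfy

$$\Pi(z,z')=\frac{\Phi(z,z')}{z-z'}\qquad(z\ne z').\tag{4.1}$$

Take $t$ arcs of equal length and divide them into four classes according to their position modulo four. Fix a class and an arc $J$ in it, with midpoint $c$, and put $\varrho=\pi|J|/Q$. Points $z\in J$ have $|z-c|\le\varrho$. Points $z'$ in other arcs of the class have $|z'-c|\ge4\varrho$. Substitute

$$\frac1{z-z'}=-\sum_{i\ge0}\frac{(z-c)^i}{(z'-c)^{i+1}}$$

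in (4.1) and keep $\Lambda$ terms. The block of $\Pi$ joining $J$ to the rest of its class is then within $Q4^{-\Lambda}$ of a matrix of rank at most $8r\Lambda$.

If the class has $t'$ arcs, subtract these blocks from the corresponding principal submatrix of $\Pi$. It follows that $\bigoplus_J\Pi[J,J]$ is within $Q^24^{-\Lambda}\le\varepsilon^2/(QM^2)$ of a matrix of rank at most $4(k+r)+8r\Lambda t'$.

The rows of $X$ lie in $\mathcal M_j$ and $\|X_Z\|^2\le QM^2$. Therefore $\sigma_i(X_J)^2\le QM^2\lambda_i(\Pi[J,J])$, with both sequences in decreasing order. Summing over the four classes gives

$$\sum_J\operatorname{rank}_\varepsilon X_J\le16(k+r)+8r\Lambda t.$$

If $t\ge1$ and every term exceeds $32r\Lambda$, then $k>32r$ and $24r\Lambda t<17k$. Hence $t\le k/r$. ∎

*Remark 4.2.* Obtaining low numerical rank from a displacement equation such as (4.1) is standard; see [7]. What we need in addition is that $k$ is counted only a bounded number of times in the sum over arcs.

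### 4.2. The effect of one projection.

**Lemma 4.3.** *Let $\eta I\preceq H\preceq I$, and let $U$ have orthonormal columns with $\|(I-UU^*)H^{-1}R\|\le\varepsilon$. Then $\Xi=H^{-1}-U(U^*HU)^{-1}U^*$ satisfies*

$$0\preceq\Xi\preceq\eta^{-1}I,\qquad\|\Xi R\|\le\varepsilon\eta^{-1/2}.$$

*Furthermore, let $\mathcal K=\left[\begin{smallmatrix}H&R\\R^*&T\end{smallmatrix}\right]$ be Hermitian, $V=\operatorname{diag}(U,I)$, and $\widehat{\mathcal K}=V^*\mathcal KV$. If $\widehat{\mathcal K}\succeq M^{-1}I$ and $\chi=\varepsilon\sqrt M<1$, then $\mathcal K\succ0$ and*

$$(1-\chi)\mathcal K^{-1}\preceq\operatorname{diag}(\Xi,0)+V\widehat{\mathcal K}^{-1}V^*\preceq(1+\chi)\mathcal K^{-1}.\tag{4.2}$$

*Proof.* Choose $W$ so that $[W,U]$ is invertible, $W^*HW=I$, and $W^*HU=0$. Then $\Xi=WW^*$, $\|W\|\le\eta^{-1/2}$, and $\|W^*H\|\le1$. Since $W^*R=W^*H(I-UU^*)H^{-1}R$, we have $\|W^*R\|\le\varepsilon$. This proves the first assertions.

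Form the invertible matrix $Y$ whose columns are those of $\left[\begin{smallmatrix}W\\0\end{smallmatrix}\right]$ followed by those of $V$. The diagonal blocks of $Y^*\mathcal KY$ are $I$ and $\widehat{\mathcal K}$, and its upper off-diagonal block is $[0,\ W^*R]$. Thus it lies between $1-\chi$ and $1+\chi$ times $\operatorname{diag}(I,\widehat{\mathcal K})$. Inversion gives (4.2). ∎

### 4.3. Solving the dense subproblems.

**Lemma 4.4.** *Let $\theta$ be admissible. Let $H$ be a Hermitian trigonometric matrix polynomial of order $q$ and degree $d$, with coefficient norms at most $2^b$. The following take $q^\theta(d+b+\log qQ)^{O(1)}$ bit operations.*

1. *Find $z\in Z$ and a number within $2^{-b}$ of both $\lambda_{\min}(H(z))$ and $\min_Z\lambda_{\min}(H)$.*
2. *If $H\succeq2^{-b}I$ on $Z$, compute $\sum_{z\in J}z^jH(z)^{-1}$ within $2^{-b}$, for a given arc $J$ and $|j|\le1$.*

*Proof.* Increase $d$ to a power of two, at least $2$. If $Q\le4d$, treat each point separately. Otherwise, express multiplication by $H$ on $Z$ in the Fourier basis, and group $d$ consecutive coefficients. This gives a periodic block tridiagonal matrix with $Q/d$ block rows and constant blocks $T_1^*,T_0,T_1$ of order $qd$. Eliminating alternate block rows, as in cyclic reduction [12], halves their number and replaces the blocks by

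$$T_0'=T_0-T_1T_0^{-1}T_1^*-T_1^*T_0^{-1}T_1,\qquad T_1'=-T_1T_0^{-1}T_1.$$

The last pivot, when one block row remains, is $T_0+T_1+T_1^*$.

If $H\succeq\sigma I$ on $Z$, every pivot is at least $\sigma I$. If every pivot is positive definite, so is $H$ on $Z$. We can therefore distinguish these cases from failure of definiteness by stopping when a pivot has computed smallest eigenvalue below $\sigma/2$. While the pivots remain positive definite, the formulas give $\|T_0'\|,\|T_1'\|\le\|T_0\|$. Each of the $O(\log Q)$ steps thus magnifies errors by at most $(qd2^b/\sigma)^{O(1)}$, so polynomially many bits in the stated parameters suffice.

Bisection on a shift of $H$ now gives the minimum in part 1. To locate it, apply this procedure to the even and odd points of $Z$, which are rotated sets of roots of unity. Retain the set with the smaller computed minimum and repeat. The errors add over $\log_2Q$ stages.

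For part 2, the inverse of the last pivot is a diagonal block of the inverse of the original matrix. It contains $Q^{-1}\sum_Zz^jH(z)^{-1}$ for $|j|<d$. This settles $J=Z$. For a proper arc with midpoint $e^{\mathbf i\varphi_0}$, put

$$x(e^{\mathbf i\varphi})=\tfrac12\bigl(\cos(\varphi-\varphi_0)-\cos(\pi|J|/Q)\bigr).$$

On $Z$ we have $Q^{-2}\le|x|\le1$, with $x>0$ exactly on $J$. Following Newman's construction [25], let

$$f(x)=\prod_{i=0}^{2\log_2Q}(x+2^{-i})^{2e}.$$

For $Q^{-2}\le x\le1$, every ratio $|2^{-i}-x|/(2^{-i}+x)$ is at most one, and one of them is at most $1/3$. Hence $f(x)/(f(x)+f(-x))$ is within $9^{-e}$ of the indicator of $J$.

Take $e=O(b+\log Q)$. The polynomial $(f(x)+f(-x))H$ is positive definite on $Z$. Its degree and the logarithms of its norm and inverse norm are polynomial in $d+b+\log Q$. Compute the Fourier coefficients of its inverse as above, padding the degree as needed, and combine them with the coefficients of $z^jf(x(z))$. ∎

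### 4.4. Algorithm statement.

Given $0<\eta<1$, set

$$r=w(h+1),\quad M=2\tau/\eta,\quad \varepsilon_\nu=(8QM^3)^{-1-\operatorname{depth}\nu},\quad \Lambda=\lceil(h+3)\log_2(8QM^3)\rceil.$$

Each node $\nu$ produces a partition of $Z$ into arcs. For each arc it stores the coefficients of a pair

$$(\widehat H,\widehat R)=\bigl(V^*K[\Omega_\nu,\Omega_\nu]V,\ V^*K[\Omega_\nu,\Gamma_\nu]\bigr).$$

Here $V$ is a constant matrix with orthonormal columns that depends on the arc and is never formed.

**Algorithm SFD$(K,Q,\eta)$** (space-frequency dissection). For each node $\nu$, children first:

1. Form the common refinement of the children's partitions, using $\{Z\}$ at a leaf. On each arc, assemble the children's pairs into
$$H_\nu=\begin{bmatrix}\widehat H_1&0&\widehat R_1[:,S_\nu]\\0&\widehat H_2&\widehat R_2[:,S_\nu]\\ *&*&K[S_\nu,S_\nu]\end{bmatrix},\qquad R_\nu=\begin{bmatrix}\widehat R_1[:,\Gamma_\nu]\\\widehat R_2[:,\Gamma_\nu]\\K[S_\nu,\Gamma_\nu]\end{bmatrix}.$$
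The starred blocks make $H_\nu$ Hermitian, and blocks for absent children are omitted.
2. For every assembled $H_\nu$, compute its smallest eigenvalue over all of $Z$ within $\eta/4$. If a computed value is below $3\eta/2$, stop and return the associated point $z$.
3. For each arc $J$, put $X=H_\nu^{-1}R_\nu$ and diagonalize $X_JX_J^*$ with error at most $\varepsilon_\nu^2/16$. Let $U$ contain the eigenvectors with computed eigenvalue above $\varepsilon_\nu^2/4$. If there are more than $32r\Lambda$, halve $J$ and repeat this step on both halves, with the same $H_\nu$ and $R_\nu$. Otherwise store $(U^*H_\nu U,\ U^*R_\nu)$ for $J$.

If the root is completed, *accept*.

Lemma 4.4 supplies the sum $X_JX_J^*=\sum_{z\in J}X(z)X(z)^*$. Indeed, if $Y=\left[\begin{smallmatrix}H_\nu&R_\nu\\0&I\end{smallmatrix}\right]$, the leading block of $(Y^*Y)^{-1}$ is $H_\nu^{-2}+XX^*$. Both $Y^*Y$ and $H_\nu^2$ have degree at most two, and their inverses have norm $O(\eta^{-2})$ on $Z$.

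### 4.5. Correctness and cost.

**Theorem 4.5.** *Let $\theta$ be admissible. Algorithm SFD can be implemented in $\tau w^\theta(h+\log(\tau wQ/\eta))^{O(1)}$ bit operations. If it returns $z$, then $\lambda_{\min}(K(z))\le2\eta$. If it accepts, then $K\succeq M^{-1}I$ on $Z$. In the latter case, for any $F$ satisfying the same assumptions as $K$ with the same tree, the mean $Q^{-1}\sum_Z\operatorname{tr}(K^{-1}F)$ can be computed within $n/Q$ at the same cost.*

*Proof.* First suppose that each $U$ has exactly orthonormal columns and the stored projections are exact. Every $H_\nu(z)$ is then a compression of $K(z)$, which proves the assertion about a returned point. If step 2 is passed, then $H_\nu\succeq\eta I$ on $Z$. In step 3, an arc that is halved satisfies

$$\operatorname{rank}_{\varepsilon_\nu/4}X_J>32r\Lambda,\tag{4.3}$$

and an arc that is kept satisfies

$$\|(I-UU^*)X(z)\|\le\varepsilon_\nu\qquad(z\in J).\tag{4.4}$$

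Since $|\Gamma_\nu|\le r$, a single point is never halved.

*Definiteness.* Suppose $\nu$ has passed step 2, and fix $z\in Z$. Start with $\mathcal K_0=K(z)[\Omega_\nu,\Omega_\nu]$. Apply the projections chosen at the proper descendants of $\nu$ for the arcs containing $z$, children first. This gives $\mathcal K_{i+1}=V_i^*\mathcal K_iV_i$, ending with $\mathcal K_t=H_\nu(z)$ for some $t<\tau$.

At the step for node $\mu$, the block being projected is $H_\mu(z)$. By the separator property, its coupling to the other coordinates consists of columns of $R_\mu(z)$ and zero columns. So, after a permutation, (4.4) puts us in the setting of Lemma 4.3, with $\chi=\varepsilon_\mu\sqrt M\le1/(2\tau)$. Backward induction using (4.2) gives $\mathcal K_i\succ0$ and

$$\|\mathcal K_i^{-1}\|\le\frac{t-i+1}{\eta}\Bigl(1-\frac1{2\tau}\Bigr)^{-(t-i)}\le M.\tag{4.5}$$

At the root, this proves the assertion about acceptance. It also follows from (4.2) that

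$$\bigl\|\mathcal K_i^{-1}-\operatorname{diag}(\Xi_\mu,0)-V_i\mathcal K_{i+1}^{-1}V_i^*\bigr\|\le\varepsilon_\mu M^{3/2}.\tag{4.6}$$

*The number of arcs.* Put $\mathcal R_0=K(z)[\Omega_\nu,\Gamma_\nu]$ and $\mathcal R_{i+1}=V_i^*\mathcal R_i$. The leading block of $\mathcal R_i$ consists of columns of $R_\mu(z)$. Thus (4.6) and the bound on $\Xi R$ in Lemma 4.3 give

$$\|\mathcal K_i^{-1}\mathcal R_i-V_i\mathcal K_{i+1}^{-1}\mathcal R_{i+1}\|\le2\varepsilon_\mu M^{3/2}.$$

Let $X^0=K[\Omega_\nu,\Omega_\nu]^{-1}K[\Omega_\nu,\Gamma_\nu]$. Since $\varepsilon_\mu\le\varepsilon_\nu/(8QM^3)$, summation yields

$$\|X^0(z)-V_0\cdots V_{t-1}X(z)\|\le\varepsilon_\nu/(8Q).$$

The isometry $V_0\cdots V_{t-1}$ is constant on each arc examined at $\nu$, because the partitions are nested. Consequently (4.3) implies $\operatorname{rank}_{\varepsilon_\nu/8}X^0_J>32r\Lambda$.

By (4.5), $\|X^0\|\le M$ on all of $Z$. Pad $X^0$ to $r$ columns and apply Lemma 4.1, noting that $2^\Lambda\ge8Q^2M/\varepsilon_\nu$. At most $|\Omega_\nu|(\log_2Q)/r$ arcs are halved at $\nu$. Since $\sum_\nu|\Omega_\nu|\le(h+1)n\le r\tau$, at most $\tau\log_2Q$ halvings occur in total. Each is inherited by at most $h$ ancestors. The algorithm therefore examines $O(\tau(h+1)\log 2Q)$ pairs of a node and an arc. Each involves matrices of order $O(r\Lambda)$, so Lemma 4.4 gives the stated cost.

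*The trace.* Project and assemble $F$ using the same matrices $U$, and let $F_\mu$ be the block corresponding to $H_\mu$. At the root, $\Gamma_\nu$ is empty, so $U$ has no columns and $\Xi_\nu=H_\nu^{-1}$. Multiply (4.6) by the current projection of $F$, take traces, and sum. This gives

$$\Bigl|\operatorname{tr}(K(z)^{-1}F(z))-\sum_\mu\operatorname{tr}(\Xi_\mu(z)F_\mu(z))\Bigr|\le\frac{n\tau M^{3/2}}{8QM^3}\le\frac n{2Q}.$$

Lemma 4.4, applied to $H_\mu$ and $U^*H_\mu U$, computes the sum of the term for $\mu$ over each of its stored arcs.

*Rounding errors.* For the analysis, replace each computed eigenvector matrix by the nearby unitary matrix in Definition 2.2. These unitary matrices define exact projected pairs. Assembly and projection increase the difference between stored and exact coefficients by at most a constant factor per level, plus the new rounding errors. The quantities in steps 2 and 3 and in the trace have sensitivity polynomial in $nQM$. Thus storing $O((h+1)\log(nQM))$ bits per entry meets all the stated tolerances relative to the exact pairs, and the argument above applies to those pairs. ∎

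**Corollary 4.6.** *For $0<\delta<1/2$, one can find a point $z_*$ on the unit circle, and a number within $\delta$ of both $\lambda_{\min}(K(z_*))$ and $\min_{|z|=1}\lambda_{\min}(K(z))$, in $\tau w^\theta(h+\log(\tau w/\delta))^{O(1)}$ bit operations.*

*Proof.* For $\gamma\in[-1,1]$, apply SFD to $(K-\gamma I)/2$. It either proves $K\succ\gamma I$ on $Z$ or finds $z$ with $\lambda_{\min}(K(z))\le\gamma+4\eta$. Bisect on $\gamma$, retaining the last point returned, or an arbitrary point if none is returned. Since $\|K(z)-K(z')\|\le2|z-z'|$, it suffices to take $Q$ and $1/\eta$ to be large multiples of $1/\delta$. ∎

## 5. Approximating the $H_\infty$ norm.

We treat (1.1) and (1.2) together. In continuous time, the boundary of the stability region includes $\infty$, where $G=D$.

**Theorem 5.1.** *Let $\theta$ be admissible, let $A,B,C,D$ have norms at most $\kappa$, where $\kappa\ge2$, and let $0<\delta<1/2$. Suppose a balanced separator tree of width $w\le N$ for the system graph is given. There is an algorithm using*

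$$Nw^{\theta-1}\bigl(\log(N\kappa/\delta)\bigr)^{O(1)}$$

*bit operations that does one of the following.*

1. *It correctly reports that some matrix within distance $\delta$ of $A$ is unstable.*
2. *It correctly reports that $A$ is stable, and returns a number $\gamma$ and a boundary point $\lambda$ such that*
$$\gamma\le\|G(\lambda)\|\le\|G\|_\infty\le\gamma+\delta.$$

*Proof.* Put $(a,b)=(1-z,1+z)$ in continuous time and $(a,b)=(1,z)$ in discrete time. Then $\lambda=a/b$ maps the unit circle onto the stability boundary. Define the pencil

$$P(z)=\begin{bmatrix}aI-bA&-bB&0\\0&I&0\\-C&-D&I\end{bmatrix}.$$

The $(3,2)$ block of $P(z)^{-1}$ is $G(\lambda)$. The matrix $A$ is stable exactly when $\det P$ has no zero in the closed unit disk.

*Preserving separators.* Long rows could make $P^*P$ dense, so we split them into partial sums, in the spirit of [3, 15]. For each nonroot node $\mu$ and each $i\in\Gamma_\mu$, introduce a variable $s_{i,\mu}$, assigned to the parent of $\mu$, and a row

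$$s_{i,\mu}-\sum_{\mu'\text{ child of }\mu}s_{i,\mu'}-\sum_{j\in S_\mu}P_{ij}x_j.$$

Replace each original row $i\in S_\nu$ by

$$\sum_{\mu\text{ child of }\nu}s_{i,\mu}+\sum_{j\in S_\nu\cup\Gamma_\nu}P_{ij}x_j.$$

Call the resulting square pencil $\widetilde P=\widetilde P_0+z\widetilde P_1$. Its block of new rows and new variables is unit triangular, with an inverse whose entries are zeros and ones. The Schur complement of that block is $P$. Hence $\det\widetilde P=\det P$, and $P^{-1}$ is the leading block of $\widetilde P^{-1}$.

Each row of $\widetilde P$ is supported on a single path from the root. The same tree is therefore a separator tree, of width at most $w(2h+1)$, for every product $\widetilde P_i^*\widetilde P_j$, and remains so after diagonal scaling. Grouping the rows by node, we form these products using $O(\tau)$ dense multiplications of order $w(h+1)^{O(1)}$. By (2.1), this work and each use of section 4 below have the claimed cost, after normalization of the matrices.

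*Conditioning.* Unless conclusion 1 is true, $\|(\lambda I-A)^{-1}\|\le1/\delta$ on the boundary. It follows that $\|(aI-bA)^{-1}\|\le\kappa/\delta$ on the circle; in continuous time, use

$$(aI-bA)^{-1}=\tfrac12\bigl(I+(I+A)(\lambda I-A)^{-1}\bigr).$$

Block inversion now gives $\beta=(N\kappa/\delta)^{c}$, with an absolute constant $c$, such that $\|\widetilde P\|\le\beta$ on the circle and, unless conclusion 1 is true, $\|\widetilde P^{-1}\|\le\beta$ there.

Use Corollary 4.6 to minimize $\lambda_{\min}(\widetilde P^*\widetilde P)$ within $\beta^{-2}/4$. If the result is below $3\beta^{-2}/4$, report conclusion 1. Otherwise $\|\widetilde P^{-1}\|\le2\beta$ on the circle, and all zeros $\zeta$ of $\det P$ are at distance at least $1/(2\beta^2)$ from it.

*Stability.* Let $K=\widetilde P^*\widetilde P$, and let $F$ be the Hermitian part of $z\widetilde P^*\widetilde P_1$. Both have degree at most one. The formula for the derivative of a determinant gives

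$$\frac1Q\sum_{z\in Z}\operatorname{tr}(K^{-1}F)=\operatorname{Re}\sum_\zeta\frac1Q\sum_{z\in Z}\frac z{z-\zeta}=\operatorname{Re}\sum_\zeta\frac1{1-\zeta^Q},$$

where zeros are counted with multiplicity. For a sufficiently large $Q=(N\beta)^{O(1)}$, this is within $1/8$ of the number of zeros in the disk. Apply Theorem 4.5 to $K/\beta^2$ and $F/\beta^2$ with $\eta=\beta^{-4}/16$. The algorithm must accept, and it computes the mean within $1/8$. Rounding gives the exact count. If the count is positive, report conclusion 1. Otherwise $A$ is stable.

*The norm.* Let $E_1$ and $E_2$ be diagonal, with ones at the output and input indices respectively, and $\delta/(16\beta)$ elsewhere. Then $g(z)=\|E_1\widetilde P(z)^{-1}E_2\|$ satisfies

$$\|G(\lambda)\|\le g(z)\le\|G(\lambda)\|+\delta/4,\qquad g(z)\le2\beta.$$

Moreover, $g^{-2}=\lambda_{\min}(Y^*Y)$, where $Y=E_2^{-1}\widetilde PE_1^{-1}$ has norm polynomial in $\beta/\delta$. Minimize this eigenvalue by Corollary 4.6, with error a small multiple of $\delta/\beta^3$. We obtain a point $z_*$ and a number $\widetilde g$ within $\delta/4$ of both $g(z_*)$ and $\max g$. Return $\gamma=\widetilde g-\delta/2$ and the boundary point corresponding to $z_*$. ∎

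**Corollary 5.2.** *Consider testing stability and, for stable systems, computing $\|G\|_\infty$ to any fixed inverse polynomial accuracy. For polynomially conditioned systems (1.1) in which $A$ has a planar graph and $m+p=O(\sqrt n)$, the infimum $a_*$ of the exponents of randomized algorithms satisfies*

$$\frac{c_4}{2}\le a_*\le\frac{\omega_M+1}{2}<1.686,$$

*where $c_4$ is the randomized exponent of 4-clique detection. Exponent $2$ is attained deterministically without fast matrix multiplication. If instead the graph of $A$ is a given cubic grid and $m+p=O(n^{2/3})$, the infimum is at most $(2\omega_M+1)/3<1.915$. These upper bounds also hold for (1.2), and for $B=C=I$, $D=0$.*

*Proof.* Take a balanced tree for $A$ and add all inputs and outputs to its root. When $B=C=I$ and $D=0$, place each input and output with its state instead. Apply Theorem 5.1 with $w=O(\sqrt n)$ or $w=O(n^{2/3})$, taking $\delta$ below both the requested accuracy and the margin in Definition 2.4. The lower bound is Corollary 3.4(1). ∎

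*Remark 5.3.* The case $B=C=I$, $D=0$ gives the reciprocal of the distance to instability. The bound $\omega_M\le9/4$ announced in [26] lowers the two upper exponents to $13/8$ and $11/6$. For band matrices, Corollary 3.4(4) shows that improving the classical cost $nw^2$ by a power of $w$, at any $w=n^\xi$ with $0<\xi\le1/2$, would give a 4-clique algorithm with exponent below $4$.

## 6. Open questions and related work.

### 6.1. The remaining gaps.

Under the 4-clique hypothesis, the planar exponent lies in an interval of length $(\omega_M-2)/2$. We do not know its exact value if $\omega_M>2$. We also have no matching lower bound for cubic grids, and Theorem 5.1 gives no gain for graphs without small separators. Our hard instances have resonances of small, though inverse polynomial, width. They do not exclude faster methods for well-damped systems.

### 6.2. Practical efficiency.

We have neither optimized the logarithmic factors nor implemented Algorithm SFD. Its tolerances are conservative, and we make no claim that it competes with [16] at present problem sizes. It would be useful to know whether one tolerance, independent of depth, preserves the bound on the number of arcs.

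### 6.3. Relationship with earlier work.

The large-scale methods of Mitchell and Overton [23] and Aliyev et al. [1] improve on [16] but do not guarantee a global maximizer. Benner and Mitchell [8] accelerate the global level-set method, whose cost remains cubic. Quadrat, Rouillier, and Younes [28] give certified values by symbolic-numeric computation. Unlike our algorithm, theirs also decides exactly whether a pole lies on the boundary.

Algorithm SFD draws on nested dissection [19] and multilevel substructuring [9]. Its trade between larger subdomains and shorter arcs resembles the butterfly scheme [22], and cyclic reduction was used to test definiteness properties of quadratic matrix polynomials in [17]. Fast hierarchical eigensolvers are known for a single Hermitian matrix [27]. The ingredient added here is Lemma 4.1, which bounds the total size of the models over all frequencies and yields the dependence $w^{\theta-1}$.

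On the side of lower bounds, the closest work we know is that of Musco et al. [24], who reduce triangle detection to the accurate computation of spectral sums. Theorem 3.2 places the combinatorial answer in a single peak gain, or in the sign of the spectral abscissa. This is why it applies even to coarse approximations of the norm.
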